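# Private Heavy-Tailed Optimization at the Price of One Gradient: Minimax Rates for Overparameterized Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private (DP) gradient methods add noise to every coordinate at every step, so their guarantees deteriorate with the model dimension $d$ and with the number of steps. We show that under heavy-tailed noise neither cost is statistically necessary. Suppose that stochastic gradients have a central $\alpha$-th moment at most $\sigma^\alpha$, $\alpha\in(1,2]$, and that one example can be described with $O(D)$ bits. We give an $(\varepsilon,\delta)$-DP method that, from $n$ examples and with high probability, finds a point where the gradient of a smooth non-convex population risk has norm $\widetilde{\mathcal O}\big(\sigma(\sqrt D/n\varepsilon)^{(\alpha-1)/\alpha}\big)$. The dimension, the smoothness constant and the initial gap enter only through logarithms. An analogous bound holds for convex risks. For every $d\ge D$, both bounds match the error of privately estimating a single gradient. The match is up to logarithms when $\sqrt D/\varepsilon\ge n^{\Omega(1)}$, and up to a further factor $n^{o(1)}$ otherwise. The running time is polynomial in the size of the data domain, so the result concerns sample complexity.

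## 1 Introduction

Clipping serves two purposes in stochastic optimization. It controls heavy-tailed gradient noise (Zhang et al., 2020; Sadiev et al., 2023), and it limits the influence of one example, as differential privacy requires (Abadi et al., 2016). A large clipping level $\lambda$ reduces the bias, while a small one reduces the noise needed for privacy.

Vatan Khah et al. (2025) analyzed this conflict for DP-Clipped-SGD with a fixed $\lambda$. They proved high-probability convergence to a neighborhood of a solution and asked whether their bounds are optimal. Their privacy noise is calibrated by composition over $K$ steps in $d$ dimensions, so its norm is proportional to $\lambda\sqrt{Kd}$. Both factors are costly: modern models have far more parameters than one example has bits, and non-convex problems need more steps as the accuracy increases.

The standard lower bounds come from estimating just one gradient and do not involve $K$. This leaves a basic question:

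*Under heavy-tailed noise, does private optimization need more data than private estimation of one gradient?*

**Our contribution.** We show that the answer is no whenever the model is at least as large as one example.

1. We construct a private oracle that estimates polynomially many adaptively chosen population gradients, each with error of order $\lambda\sqrt D/(n\varepsilon)+\sigma^\alpha/\lambda^{\alpha-1}$.
2. We deduce high-probability bounds for convex and non-convex problems. The individual losses need not be convex, smooth or Lipschitz.
3. We prove matching lower bounds against all DP algorithms. They also show that, for sufficiently large models, tails lighter than $\alpha=2$ give no further improvement.

We do not give a polynomial-time method for exponentially large data domains, and we do not settle the case $D\gg d$.

## 2 Technical Preliminaries

We consider
$$\min_{x\in\mathbb R^d}\ \big\{f(x):=\mathbb E_{\xi\sim P}[f_\xi(x)]\big\},$$
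given $n$ independent examples from an unknown distribution $P$ on a domain $\mathcal X$. The model is public, meaning that $\nabla f_\xi(x)$ can be evaluated for any $\xi\in\mathcal X$. We write $\mu[g]=\int g\,d\mu$ and $\mathtt{clip}(y,\lambda)=\min\{1,\lambda/\|y\|\}\,y$.

**Types of guarantees.** Accuracy statements hold with probability at least $1-\beta$ over the data and the algorithm. Privacy holds for every dataset, whether or not the assumptions below are satisfied. Throughout, $n\ge2$, $\varepsilon\in(0,1]$ and $\beta,\delta\in(0,1/2]$.

**Assumptions.** The first three are the global versions of those of Vatan Khah et al. (2025).

**Assumption 2.1.** The gradient of $f$ is $L$-Lipschitz, and $f(x^0)-\inf f\le\Delta$.

**Assumption 2.2** (convex case only). The function $f$ is convex and has a minimizer $x^\star$ with $\|x^0-x^\star\|\le R$. In this case we take $\Delta=LR^2/2$.

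**Assumption 2.3.** For some $\alpha\in(1,2]$, some $\sigma>0$ and all $x$,
$$\mathbb E[\nabla f_\xi(x)]=\nabla f(x),\qquad \mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^\alpha\le\sigma^\alpha.$$

The last assumption measures the size of an example.

**Assumption 2.4.** There are a public probability measure $\pi$ on $\mathcal X$ and a number $D\ge1$ such that $P\le e^D\pi$.

If examples are strings of $b$ bits, Assumption 2.4 holds for *every* $P$, with uniform $\pi$ and $D=b$. A network with a dense first layer and fixed-precision inputs therefore has $D=O(d)$. For sequences of 2048 tokens from a vocabulary of size 50,000, one can take $D\approx2.2\cdot10^4$, whatever the model size.

**Definition 2.5** (Dwork and Roth, 2014). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P\{\mathcal M(Z)\in E\}\le e^\varepsilon\,\mathbb P\{\mathcal M(Z')\in E\}+\delta$$
for all events $E$ and all datasets $Z,Z'$ that differ in one example. For an interactive mechanism, this is required of the whole transcript, for every strategy of choosing queries.

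## 3 Related Work

**Clipping in private optimization.** Koloskova et al. (2023) studied arbitrary clipping levels in expectation, and Vatan Khah et al. (2025) did so with high probability under heavy tails. Nekrasova et al. (2026) proved an error floor for Clipped-SGD with a fixed level. For convex individual losses whose Lipschitz constants have moments of order at least two, near-optimal rates in terms of $d$ are due to Asi et al. (2024) and, under pure DP, Lowy (2026).

For non-convex losses that are individually Lipschitz and smooth, Arora et al. (2023) obtained population gradient norm $\widetilde{\mathcal O}(n^{-1/3}+(\sqrt d/n\varepsilon)^{1/2})$. Lowy et al. (2024) obtained improvements in low dimension using the exponential mechanism. These bounds are polynomial in $d$ and do not match the mean-estimation lower bound in general.

**Private query release.** Private multiplicative weights (Hardt and Rothblum, 2010) answers adaptive bounded queries with empirical error $a$ from $\widetilde{\mathcal O}(\sqrt{\ln|\mathcal X|}/(a^2\varepsilon))$ examples. Ullman (2015) and Feldman et al. (2017) applied it to convex optimization. Replacing the model dimension by the size of an example is an idea from this line of work, and our reduction from vector to scalar queries follows Feldman et al.

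The closest result to our oracle is by Ghazi et al. (2025), who obtain relative-error guarantees for a fixed family of empirical queries. We need adaptive queries and population accuracy. Our privacy accounting uses the ideas of charging examples individually (Kaplan et al., 2021; Feldman and Zrnic, 2021) and charging only positive test outcomes (Cohen and Lyu, 2023).

**Reuse of data.** The transfer theorem of Bassily et al. (2016) gives population error $a$ from $\widetilde{\mathcal O}(\sqrt{\ln|\mathcal X|}/a^3)$ examples. Lyu and Talwar (2025) proved this optimal for mechanisms that are accurate on both the sample and the population. Our oracle avoids that bound by reweighting the sample, so its answers need not be close to empirical means. Its analysis uses description-length arguments for holdout reuse (Dwork et al., 2015a), multiplicative generalization of DP (cf. Feldman and Steinke, 2017), and the variational objective for density ratios of Nguyen et al. (2010).

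## 4 Main Results

Fix integers $J,K\ge1$. For a sufficiently large absolute constant $C$, set
$$\ell=\Big\lceil C\Big(J+\ln\frac{ndK}{\beta\delta}\Big)\Big\rceil,\qquad \kappa_0=\frac{\ell^8}{n}\Big(\frac{\sqrt D}{\varepsilon}+n^{2/J}\Big),\qquad \Gamma=2^J\ell^2. \tag{1}$$

**Theorem 4.1** (Private oracle). *Let $\kappa\in[\kappa_0,1]$. There is an $(\varepsilon,\delta)$-DP mechanism $\mathsf{Oracle}$ that answers $K$ adaptively chosen queries $v:\mathcal X\to\mathbb R^d$ with $\|v(\xi)\|\le1$ for all $\xi$. Under Assumption 2.4, with probability at least $1-\beta$,*
$$\|\mathsf{Oracle}(v)-P[v]\|\le\Gamma\kappa$$
*for every query asked before the first one with $P[\|v\|^2]>\kappa$.*

The oracle reduces each vector query to at most $2d$ scalar queries, which Algorithm 1 answers. That algorithm uses the parameters
$$S=\lceil\log_2n\rceil,\qquad m=\lfloor n/(SJ)\rfloor,\qquad M=\ell^2,\qquad D'=D+\ln n,\qquad B=16D',$$
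and the thresholds $\tau_j=(3\cdot2^{J-j}-1)\kappa$.

> **Algorithm 1: Scalar oracle**
>
> *Initialization.* Form $SJ$ disjoint blocks of $m$ examples, with empirical measures $\mu_{s,j}$ for $1\le s\le S$ and $1\le j\le J$. Put $\mu_{s,0}=\pi$. Initialize public functions on $\mathcal X$: weights $h_{s,0}\equiv1/n$ and $h_{s,j}\equiv1$ for $j\ge1$, and charges $c_s\equiv0$.
>
> The current *stage* of $\xi\in\mathcal X$ is the least $s$ such that $c_s(\xi)<B$ and $\max_{j\ge1}h_{s,j}(\xi)\le M$. If there is none, its stage is $S+1$.
>
> *On a query $\phi:\mathcal X\to[-1,1]$:*
>
> 1. For each $s\le S$, set $\phi_s=\phi\cdot\mathbf 1\{\text{stage}=s\}$ and $q_{s,j}=\mu_{s,j}[h_{s,j}\phi_s]$.
> 2. For $s=1,\dots,S$, for $j=J-1,\dots,0$, and for $\varsigma\in\{+1,-1\}$, draw a fresh Laplace variable $\nu$ of scale $\kappa/\ell$. The test *fires* if
> $$\varsigma(q_{s,j+1}-q_{s,j})+\nu\ge\tau_j.$$
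> 3. As soon as a test fires, update
> $$h_{s,j}\leftarrow h_{s,j}\,(1+\varsigma\phi_s/2),\qquad c_s\leftarrow c_s+\phi_s^2,$$
> and return to step 1.
> 4. If no test fires, answer $\sum_{s=1}^S q_{s,0}$.
>
> After $n^2$ updates in total, stop testing and answer $0$ to everything.

For optimization, we clip the difference between a stochastic gradient and the previous estimate, as in centered clipping (Karimireddy et al., 2021):
$$\mathsf{Est}(x,g,\lambda)=g+\lambda\cdot\mathsf{Oracle}\Big(\xi\mapsto\tfrac1\lambda\mathtt{clip}\big(\nabla f_\xi(x)-g,\lambda\big)\Big).$$
Given a clipping level $\lambda$, set
$$K=\Big\lceil\frac{2n^2L\Delta}{\sigma^2}\Big\rceil+3,\qquad \kappa=\max\Big\{\kappa_0,\Big(\frac{2\sigma}{\lambda}\Big)^\alpha\Big\},\qquad \eta=2\Gamma\lambda\kappa. \tag{2}$$

> **Algorithm 2: Gradient descent with the private oracle**
>
> 1. Set $g=0$. Let $k_0\ge0$ be the least integer with $2^{k_0}\sigma\ge\sqrt{2L\Delta}$.
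> 2. *Warm-up.* For $i=k_0,\dots,1$, set $g\leftarrow\mathsf{Est}(x^0,g,2^i\lambda)$.
> 3. For $k=0,1,\dots$, set $g\leftarrow\mathsf{Est}(x^k,g,\lambda)$. If $\|g\|\le4\eta$, or if $K$ oracle calls have been made, return $\hat x=x^k$. Otherwise set $x^{k+1}=x^k-\frac{\eta}{L}\frac{g}{\|g\|}$.

We assume $\eta\le\sigma/2$, which says that the target accuracy is below the noise level. This implies $\lambda\ge2\sigma$ and $\kappa\le1$. By Theorem 4.1, the entire trajectory of Algorithm 2 is then $(\varepsilon,\delta)$-DP.

**Convex problems.**

**Theorem 4.2.** *Let Assumptions 2.1–2.4 hold and let $\eta\le\sigma/2$. With probability at least $1-\beta$,*
$$f(\hat x)-f(x^\star)\le5\eta R=10\,\Gamma R\max\Big\{\lambda\kappa_0,\ \frac{(2\sigma)^\alpha}{\lambda^{\alpha-1}}\Big\}.$$

**Non-convex problems.**

**Theorem 4.3.** *Let Assumptions 2.1, 2.3 and 2.4 hold and let $\eta\le\sigma/2$. With probability at least $1-\beta$,*
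$$\|\nabla f(\hat x)\|\le5\eta=10\,\Gamma\max\Big\{\lambda\kappa_0,\ \frac{(2\sigma)^\alpha}{\lambda^{\alpha-1}}\Big\}.$$

The two terms are equal at $\lambda=2\sigma\kappa_0^{-1/\alpha}$, where $\eta=4\Gamma\sigma\kappa_0^{(\alpha-1)/\alpha}$. Substituting (1) gives the following.

**Corollary 4.4** (Optimal clipping level). *Suppose $\sqrt D/\varepsilon\ge n^c$ for a constant $c>0$. With $J=\lceil2/c\rceil$ and the above $\lambda$, the bounds of Theorems 4.2 and 4.3 become*
$$f(\hat x)-f(x^\star)=\widetilde{\mathcal O}\Bigg(R\sigma\Big(\frac{\sqrt D}{n\varepsilon}\Big)^{\frac{\alpha-1}{\alpha}}\Bigg),\qquad \|\nabla f(\hat x)\|=\widetilde{\mathcal O}\Bigg(\sigma\Big(\frac{\sqrt D}{n\varepsilon}\Big)^{\frac{\alpha-1}{\alpha}}\Bigg).$$
*For arbitrary $D\ge1$, the choice $J=\lceil\sqrt{\log_2n}\rceil$ gives the same bounds with an additional factor $2^{O(\sqrt{\log n})}$.*

**Lower bounds.** The next theorem applies to algorithms with unlimited computation that keep only their final output private.

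**Theorem 4.5.** *Let $1\le D\le\min\{d,n^2\varepsilon^2\}$ and $\delta\le1/(100n)$, and put $r_\star=\sigma(\sqrt D/n\varepsilon)^{(\alpha-1)/\alpha}$. For an absolute constant $c_0>0$, consider the inequalities*
$$f(\hat x)-f(x^\star)\ge c_0R\min\{r_\star,LR\},\qquad \|\nabla f(\hat x)\|\ge c_0\min\{r_\star,\sqrt{L\Delta}\}.$$
*For each of them there is a public model $(\mathcal X,\pi,\{f_\xi\})$ on which every $(\varepsilon,\delta)$-DP algorithm satisfies that inequality with probability greater than $1/10$, for some $P$ obeying the corresponding assumptions.*

*If $d\ge100n\varepsilon\sqrt D$, the bounds for $\alpha=2$ hold even when $\|\nabla f_\xi(x)-\nabla f(x)\|\le\sigma$ almost surely.*

A moment bound of order above two implies Assumption 2.3 with $\alpha=2$. For sufficiently large models, the minimax exponent of $\sqrt D/n\varepsilon$ is therefore $\min\{1-1/\alpha,\,1/2\}$ for every $\alpha\in(1,\infty]$.

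**Comparison with the results by Vatan Khah et al. (2025).** For $\lambda>4LR$, their convex bound for expectation minimization contains the terms $R\sigma^\alpha/\lambda^{\alpha-1}$ and $R\lambda\sqrt d/\varepsilon$. Theorem 4.2 keeps the first and replaces the second by $R\lambda\sqrt D/(n\varepsilon)$. Their method takes one inexpensive step per example, whereas ours reuses data and maintains weights on $\mathcal X$.

Table 1 compares with other approaches. Its first three rows are routine calculations with standard tools and are given only for orientation.

*Table 1: Number of examples needed for $\|\nabla f\|=O(\eta)$, up to logarithms, where $N=(\sigma/\eta)^{\alpha/(\alpha-1)}$.*

| Approach | Examples |
|---|---|
| Clipped full-batch gradients, Gaussian noise, composition | $N\sqrt{dL\Delta}/(\eta\varepsilon)$ |
| Exponential mechanism on a net of models | $Nd/\varepsilon$ |
| Private multiplicative weights and the transfer theorem | $\sqrt D\,(N^2/\varepsilon+N^3)$ |
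| Corollary 4.4 | $N\sqrt D/\varepsilon$ |
| Lower bound for $d\ge D$ | $N\sqrt D/\varepsilon$ |

*Proof sketch of the main results.* A rescaled clipped gradient has second moment at most $\kappa$, and we need its mean to accuracy about $\kappa$. The synthetic measures $h_{s,0}\pi$ then require about $D/\kappa$ updates. Charging every update to every example would be too expensive. A typical example, however, accumulates charge only about $D$. Domain points that exhaust their budget move to the next stage, which has fresh data. The number of updates in a stage is proportional to the mass that reaches it, so this mass halves from stage to stage.

Privacy at a constant level prevents overfitting only up to a constant factor. We remove the remaining error by reweighting each block until it agrees with the next one. A description-length argument shows that each block needs far fewer corrections than the one before it. The last block thus influences so few test outcomes that it remains accurate for the population.

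## 5 Conclusion

When the model is at least as large as one example, private optimization under heavy-tailed noise has the same minimax rate as private estimation of one gradient. This holds for convex and non-convex population risks, with high probability. Two questions remain open. One is the minimax rate for non-convex problems whose examples are much larger than the model. The other is for which structured models the weights in Algorithm 1 can be maintained efficiently.

## References

- M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, L. Zhang. Deep learning with differential privacy. CCS, 2016.
- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
- H. Asi, D. Liu, K. Tian. Private stochastic convex optimization with heavy tails: near-optimality from simple reductions. arXiv:2406.02789, 2024.
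- R. F. Barber, J. Duchi. Privacy and statistical risk: formalisms and minimax bounds. Preprint, 2014.
- R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.
- M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS, 2023.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015a.
- C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015b.
- V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. SODA, 2017.
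- V. Feldman, T. Steinke. Generalization for adaptively-chosen estimators via stable median. COLT, 2017.
- V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.
- B. Ghazi et al. PREM: privately answering statistical queries with relative error. COLT, 2025.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
- H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. COLT, 2021.
- S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.
- A. Koloskova, H. Hendrikx, S. Stich. Revisiting gradient clipping: stochastic bias and tight convergence guarantees. ICML, 2023.
- A. Lowy. Optimal rates for pure ε-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492, 2026.
- A. Lowy, J. Ullman, S. Wright. How to make the gradients small privately. arXiv:2402.11173, 2024.
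- X. Lyu, K. Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. STOC, 2025.
- A. Nekrasova et al. Weak-$L^\alpha$ noise, strong guarantees: gradient clipping under affine heavy tails. arXiv:2610.28107, 2026.
- X. Nguyen, M. Wainwright, M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. IEEE Trans. Inform. Theory, 2010.
- A. Sadiev et al. High-probability bounds for stochastic optimization and variational inequalities: the case of unbounded variance. ICML, 2023.
- J. Ullman. Private multiplicative weights beyond linear queries. PODS, 2015.
- S. Vatan Khah, S. Chezhegov, S. Farahmand, S. Horváth, E. Gorbunov. Differentially private Clipped-SGD: high-probability convergence with arbitrary clipping level. arXiv preprint, 2025.
- J. Zhang et al. Why are adaptive methods good for attention models? NeurIPS, 2020.

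## Appendix A. Notation Table and Auxiliary Facts

| Notation | Meaning |
|---|---|
| $s$, $j$ | Stage and level in Algorithm 1 |
| $U_{s,j}$ | Number of updates of $h_{s,j}$ so far |
| $\Phi_{s,j}$ | Potential of the weight $h_{s,j}$ |
| $A_s$ | Points whose final stage is at least $s$ |
| $W_{s,j}$ | Points whose final weight $h_{s,j}$ exceeds $M$ |

We repeatedly use $e^y\le1+y+y^2$ for $|y|\le1$.

**Lemma A.1.** *Let $\mu$ be the empirical measure of $m$ independent draws from $P$, and fix $\psi:\mathcal X\to[-1,1]$. With probability at least $1-2e^{-t}$,*
$$|\mu[\psi]-P[\psi]|\le P[\psi^2]+t/m.$$

*Proof.* We have $P[e^{\pm\psi}]\le\exp(\pm P[\psi]+P[\psi^2])$. Apply Markov's inequality to $\exp(\pm m\mu[\psi])$. ∎

The next lemma is a version of target charging (Cohen and Lyu, 2023) with quadratic charges.

**Lemma A.2.** *Let $\mathbb P,\mathbb P'$ be two laws of a finite sequence of bits $(Y_t)$, and let $0<\rho\le1/8$. Suppose each history determines a number $\varepsilon_t\le\rho$ such that, for both values of the next bit, the two conditional probabilities are within a factor $e^{\varepsilon_t}$. Suppose also that $\sum_t\varepsilon_t^2Y_t\le\rho^2$ on every possible sequence. Then, for every event $E$,*
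$$\mathbb P(E)\le e^\varepsilon\mathbb P'(E)+e^{1/8-\varepsilon/(8\rho)}.$$

*Proof.* Fix a history. Let $p,p'$ be the conditional probabilities of $Y_t=1$, and let $Z_t$ be the conditional log-likelihood ratio of $Y_t$. Expectations are under $\mathbb P$.

We claim that $\mathbb EZ_t^2\le3p\varepsilon_t^2$. For $p\ge1/2$ this follows from $|Z_t|\le\varepsilon_t$. For $p<1/2$, on the event $Y_t=0$,
$$|Z_t|\le\frac{|p-p'|}{\min\{1-p,1-p'\}}\le\frac{p}{1-p}\,e^{\varepsilon_t}(e^{\varepsilon_t}-1)\le\frac{\sqrt2\,p\varepsilon_t}{1-p}.$$
Thus $\mathbb EZ_t^2\le p\varepsilon_t^2+2p^2\varepsilon_t^2/(1-p)\le3p\varepsilon_t^2$.

Since $\mathbb Ee^{-Z_t}=1$, we also have $\mathbb EZ_t\le\mathbb EZ_t^2$. Put $r=1/(8\rho)\ge1$ and $y=r\varepsilon_t\le1/8$. Then $\mathbb Ee^{rZ_t}\le1+6py^2$, and hence
$$\mathbb Ee^{rZ_t-8y^2Y_t}\le1+6py^2-pe^{-y}(1-e^{-8y^2})\le1.$$
Iterating this conditional bound gives $\mathbb E\exp(r\sum_tZ_t)\le e^{8r^2\rho^2}=e^{1/8}$. By Markov's inequality, the total log-likelihood ratio exceeds $\varepsilon$ with probability at most $e^{1/8-r\varepsilon}$. ∎

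**Lemma A.3.** *Let $\ell\ge13$ be an integer. Let $A\subseteq\mathcal X$ be the output of a $(1,2^{-\ell})$-DP algorithm on $m$ independent draws from $P$, with empirical measure $\mu$. With probability at least $1-40m^32^{-\ell}$,*
$$\mu(A)\le13\big(P(A)+\ell/m\big),\qquad P(A)\le13\big(\mu(A)+\ell/m\big).$$

*Proof.* Put $Z=m\mu(A)$ and $\delta'=2^{-\ell}$. For an interval $I$, let $a_k=\mathbb P\{Z=k,\ P(A)\in I\}$.

Consider the event that $\xi_i\in A$, exactly $k$ of the other examples lie in $A$, and $P(A)\in I$. Summed over $i$, its probabilities equal $(k+1)a_{k+1}$. If the algorithm is instead run with $\xi_i$ replaced by a fresh draw, then $\xi_i$ is independent of the output and of the other examples. The sum then becomes
$$b_k=\mathbb E\Big[P(A)\,\mathbf 1_{\{P(A)\in I\}}\big((m-k)\mathbf 1_{\{Z=k\}}+(k+1)\mathbf 1_{\{Z=k+1\}}\big)\Big].$$
Privacy gives
$$(k+1)a_{k+1}\le3b_k+m\delta',\qquad b_k\le3(k+1)a_{k+1}+m\delta'.$$

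Fix $u\in\{0,1/m,\dots,1\}$.

- Take $I=[0,u]$ with $u\le1/6$. The first inequality gives $a_{k+1}\le a_k/2+2m\delta'$ for $k\ge12um$. Hence $a_k\le2^{-\ell}+4m\delta'$ for $k\ge12um+\ell$. If $u>1/6$, no such $k\le m$ exists.
- Take $I=[u,1]$. The second inequality gives $a_k\le a_{k+1}/2+m\delta'$ for $k+1\le um/12$. Hence $a_k\le2^{-\ell}+2m\delta'$ for $k\le\lfloor um/12\rfloor-\ell$.

Over all $u$ and $k$, these events have total probability at most $40m^32^{-\ell}$. Outside them, rounding $P(A)$ up and down to the grid gives
$$\frac{mP(A)-1}{12}-1-\ell<Z<12\big(mP(A)+1\big)+\ell,$$
which implies both claims. ∎

## Appendix B. Bias and Second Moment of the Clipped Estimator

**Lemma B.1.** *If $\mathbb E\|X\|^\alpha\le a^\alpha$, then*
$$\|\mathbb E\,\mathtt{clip}(X,\lambda)-\mathbb EX\|\le\lambda(a/\lambda)^\alpha,\qquad \mathbb E\|\mathtt{clip}(X,\lambda)\|^2\le\lambda^2(a/\lambda)^\alpha.$$

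*Proof.* Take expectations in $(\|X\|-\lambda)_+\le\lambda^{1-\alpha}\|X\|^\alpha$ and $\min\{\|X\|,\lambda\}^2\le\lambda^{2-\alpha}\|X\|^\alpha$. ∎

## Appendix C. Missing Proofs: The Private Oracle

We run Algorithm 1 on at most $2dK$ scalar queries. Each pass through step 2 ends with an update or an answer, so the number of tests is at most $T=2SJ(2dK+n^2)$. For large $C$, the condition $\kappa_0\le\kappa\le1$ gives
$$T+1\le e^{\ell/2},\qquad m\ge n/\ell^2,\qquad m\kappa\ge\ell^6\big(\sqrt D/\varepsilon+n^{2/J}\big),\qquad D'\le2D\ell. \tag{3}$$

An update in stage $s$ changes weights and charges only at points currently in stage $s$. Consequently, the stage of a point never decreases, and on every possible run
$$0\le c_s\le B+1,\qquad 0<h_{s,j}\le3M/2\quad(j\ge1). \tag{4}$$
The weight $h_{s,J}\equiv1$ is never updated.

**Lemma C.1** (Privacy). *The sequence of test outcomes is $(\varepsilon,2^{-\ell})$-DP.*

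*Proof.* Fix the randomness of the query strategy. The previous outcomes then determine all queries, weights and charges.

Suppose two datasets differ in one example of block $(s,j)$, with values $\xi$ and $\xi'$. Only tests at levels $j-1$ and $j$ of stage $s$ involve this block. By (4), the statistic of such a test changes by at most $2M(|\phi_s(\xi)|+|\phi_s(\xi')|)/m$. The Laplace noise therefore gives the ratio bound of Lemma A.2 with
$$\varepsilon_t=\frac{2M\ell}{m\kappa}\big(|\phi_s(\xi)|+|\phi_s(\xi')|\big).$$
All other tests have $\varepsilon_t=0$.

Every test that fires in stage $s$ adds $\phi_s^2$ to $c_s$. Hence both $\sum_t\varepsilon_t^2Y_t$ and each single $\varepsilon_t^2$ are at most
$$\rho^2:=\frac{16M^2\ell^2(B+1)}{m^2\kappa^2}.$$
By (3), $\rho\le24\varepsilon\ell^{-5/2}\le\varepsilon/(8\ell)$. Lemma A.2 gives the additive term $e^{1/8-\ell}\le2^{-\ell}$. ∎

The answers depend only on $\pi$, the queries and the test outcomes, and $2^{-\ell}\le\delta$. So the whole transcript is $(\varepsilon,\delta)$-DP.

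**Lemma C.2** (Accuracy). *Let Assumption 2.4 hold, and suppose every query satisfies $P[\phi^2]\le\kappa$. With probability at least $1-\beta/2$, every answer is within $2^J\ell\kappa$ of $P[\phi]$.*

*Proof.* Let $h^0_{s,j}$ be the initial weight. For $0\le j<J$, define
$$\Phi_{s,j}=\mu_{s,j}[h_{s,j}-h^0_{s,j}]-P\big[\ln(h_{s,j}/h^0_{s,j})\big].$$
Each potential starts at zero. Put $U_{s,J}=0$.

**Step 1: three events of high probability.**

*(E1)* All Laplace variables satisfy $|\nu|\le\kappa$. This fails with probability at most $Te^{-\ell}$.

*(E2)* At all times, for every block $(s,j)$ and for both $\psi=\phi_s$ and $\psi=(h_{s,j}-1)/(3M)$,
$$|\mu_{s,j}[\psi]-P[\psi]|\le P[\psi^2]+\frac{(U_{s,j-1}+U_{s,j}+1)\ell}{m}. \tag{5}$$

To prove this, fix the block and condition on the other blocks, the Laplace variables and the randomness of the query strategy. For $I\subseteq\{1,\dots,T\}$, consider the run in which a test involving this block is declared to fire exactly when its index lies in $I$. That run does not depend on the block.

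Up to any given time, the true run agrees with one such run with $|I|=U_{s,j-1}+U_{s,j}$. There are at most $(T+1)^{V+1}$ pairs of a time and a set of size $V$. Apply Lemma A.1 with $t=(V+1)\ell$ to both functions for every pair. By (3), event (E2) fails with probability at most $4SJ\sum_{V\ge0}e^{-(V+1)\ell/2}$.

*(E3)* For every block $(s,j)$, the conclusions of Lemma A.3 hold for the sets $A_s$ and $W_{s,j}$. These sets are functions of the private transcript. By Lemmas C.1 and A.3, applied conditionally on the other blocks, (E3) fails with probability at most $80SJm^32^{-\ell}$.

For large $C$, the three failure probabilities sum to at most $\beta/2$. From now on assume (E1)–(E3).

**Step 2: the corrections become rarer at each level.** We prove by induction over time that every update decreases its potential by at least $\kappa/2$. Suppose this is true of all updates so far, so that
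$$\Phi_{s,j}\le-U_{s,j}\,\kappa/2. \tag{6}$$
Fix a stage and omit the index $s$ from $h,\mu,q,\Phi,U$.

For $0<y\le3M/2$,
$$y-1-\ln y=\int_1^y\frac{z-1}{z}\,dz\ge\frac{(y-1)^2}{3M}.$$
Combining this with (5) for $\psi=(h_j-1)/(3M)$ gives, for $1\le j<J$,
$$\Phi_j\ge-\frac{3M\ell}{m}(U_{j-1}+U_j+1).$$
By (6) and (3),
$$U_j\le\omega(U_{j-1}+U_j+1),\qquad \omega:=\frac{6M\ell}{m\kappa}\le\frac{n^{-2/J}}8.$$
Thus $U_j\le2\omega(U_{j-1}+1)$. If $U_{j-1}=0$, this forces the integer $U_j$ to be zero. In all cases,
$$U_j\le\tfrac12n^{-2/J}U_{j-1}. \tag{7}$$

The algorithm makes at most $n^2$ updates, so (7) gives $U_{J-1}\le n^{2/J}$. Now (5) for the last block, together with (3), yields
$$|q_J-P[\phi_s]|\le2\kappa.$$

Put $e_j=(6\cdot2^{J-j}-4)\kappa$. Then $e_J=2\kappa$, $\tau_j=e_{j+1}+3\kappa$ and $e_j=2e_{j+1}+4\kappa$. Suppose $|q_{j+1}-P[\phi_s]|\le e_{j+1}$. If neither test at level $j$ fires, then
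$$|q_j-P[\phi_s]|\le\tau_j+\kappa+e_{j+1}=e_j. \tag{8}$$

Tests are run in decreasing order of $j$, so the bound at level $j+1$ is available whenever level $j$ is reached. If a test at level $j$ fires with sign $\varsigma$, then
$$\varsigma(P[\phi_s]-q_j)\ge\tau_j-\kappa-e_{j+1}=2\kappa.$$
Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, the update changes $\Phi_j$ by
$$\frac{\varsigma q_j}{2}-P\big[\ln(1+\varsigma\phi_s/2)\big]\le\frac{\varsigma(q_j-P[\phi_s])}{2}+\frac{P[\phi_s^2]}4\le-\frac{3\kappa}{4}.$$
This completes the induction. Hence (6)–(8) hold throughout the run.

**Step 3: the number of updates is proportional to the mass of the stage.** All quantities now refer to the end of the run. Outside $A_s$, the weights of stage $s$ have their initial values. We have $\ln(nh)\le D'+e^{-D}h$ for $h>0$, and $P\le e^D\pi$. Therefore
$$\Phi_{s,0}=\pi[h_{s,0}]-\frac1n-P\big[\mathbf 1_{A_s}\ln(nh_{s,0})\big]\ge-\frac1n-D'P(A_s).$$
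By (6), (7) and $\kappa\ge1/n$,
$$\sum_jU_{s,j}\le2U_{s,0}\le4+\frac{4D'P(A_s)}{\kappa}. \tag{9}$$
The total over all stages is at most $8SD'/\kappa$. This is less than $n^2$, because $D/\kappa\le D/\kappa^2\le n^2/\ell^{16}$. So the limit on updates is never reached.

**Step 4: the mass halves at each stage.** By the definition of stages,
$$A_{s+1}\subseteq\{c_s\ge B\}\cup\bigcup_{j=1}^{J-1}W_{s,j}.$$
Each update increases $P[c_s]$ by at most $\kappa$. By (9), Markov's inequality and $B=16D'$,
$$P\{c_s\ge B\}\le\tfrac14P(A_s)+\kappa.$$

For $1\le j<J$, the inequality $\Phi_{s,j}\le0$ and (4) give
$$M\mu_{s,j}(W_{s,j})\le\mu_{s,j}[h_{s,j}\mathbf 1_{A_s}]\le\mu_{s,j}(A_s)+P(A_s)\ln(2M).$$
Applying (E3) to both sets, and then using $M=\ell^2$, $J\le\ell$ and (3), we obtain
$$P(W_{s,j})\le\frac{13\,(13+\ln(2M))}{M}P(A_s)+\frac{14\ell}{m}\le\frac{P(A_s)}{4J}+\frac\kappa J.$$
Hence $P(A_{s+1})\le P(A_s)/2+2\kappa$, and so $P(A_{S+1})\le2^{-S}+4\kappa\le5\kappa$.

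**Step 5: the answers.** When a query is answered, (8) holds with $j=0$ in every stage. The points omitted from $\sum_s\phi_s$ lie in $A_{S+1}$. The error is therefore at most $Se_0+5\kappa\le2^J\ell\kappa$. ∎

**Proof of Theorem 4.1.** Pad vectors with zeros to a dimension $d'\le2d$ that is a power of two. Let $H$ be a $d'\times d'$ Hadamard matrix, so its entries are $\pm1$ and $H^\top H=d'I$. Put $t=\sqrt{2\ell}$.

On a query $v$, draw a fresh diagonal matrix $\Sigma$ of independent uniform signs. Submit to Algorithm 1 the $d'$ scalar queries
$$\phi^{(i)}(\xi)=\mathtt{clip}\big((H\Sigma v(\xi))_i/t,\ \|v(\xi)\|\big).$$
If their answers form the vector $a$, return the first $d$ coordinates of $(t/d')\Sigma H^\top a$. Privacy follows from Lemma C.1.

For accuracy, we may assume that all queries satisfy $P[\|v\|^2]\le\kappa$. Indeed, replacing violating queries by zero does not change the run before the first violation. Since $|\phi^{(i)}|\le\|v\|$, Lemma C.2 then applies.

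For fixed $\xi$, Hoeffding's inequality shows that the clipping in $\phi^{(i)}$ is active with probability at most $2e^{-\ell}$ over $\Sigma$. When active, it changes the value by at most $\sqrt{d'}$. Markov's inequality, $\kappa\ge1/n$ and a union bound give
$$\big|P[\phi^{(i)}]-(H\Sigma P[v])_i/t\big|\le\kappa$$
for all queries and all $i$, except with probability at most $4dKn\sqrt{d'}e^{-\ell}\le\beta/2$.

Finally, $\|H^\top y\|/d'\le\|y\|_\infty$ for every $y$. So each vector answer has error at most $t(2^J\ell+1)\kappa\le\Gamma\kappa$. ∎

## Appendix D. Missing Proofs: Convex and Non-Convex Cases

We work on the event of Theorem 4.1. Both results follow from the next lemma.

**Lemma D.1.** *Let Assumptions 2.1, 2.3 and 2.4 hold and let $\eta\le\sigma/2$. Every estimate in step 3 of Algorithm 2 satisfies $\|g-\nabla f(x^k)\|\le\eta$. The values $f(x^k)$ decrease, and the algorithm stops with $\|g\|\le4\eta$.*

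*Proof.* Suppose $\|g-\nabla f(x)\|\le2^i\sigma$ for some $i\ge0$. By Minkowski's inequality, $X=\nabla f_\xi(x)-g$ satisfies $P[\|X\|^\alpha]\le(2^{i+1}\sigma)^\alpha$. By Lemma B.1, the query made by $\mathsf{Est}(x,g,2^i\lambda)$ has second moment at most $(2\sigma/\lambda)^\alpha\le\kappa$, and clipping causes a bias of at most $2^i\lambda\kappa$. Provided the earlier queries also met the second-moment condition,
$$\|\mathsf{Est}(x,g,2^i\lambda)-\nabla f(x)\|\le2^i\lambda(\Gamma+1)\kappa\le2^i\eta\le2^{i-1}\sigma. \tag{10}$$

Assumption 2.1 gives $\|\nabla f(x^0)\|\le\sqrt{2L\Delta}\le2^{k_0}\sigma$. By induction with (10), the warm-up ends with error at most $\sigma$. Each later estimate has error at most $\eta$, and one step changes the gradient by at most $\eta$. Since $2\eta\le\sigma$, the hypothesis of (10) with $i=0$ is preserved.

Whenever a step is taken, $\|g\|>4\eta$, and smoothness gives
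$$f(x^{k+1})\le f(x^k)-\frac\eta L(\|g\|-\eta)+\frac{\eta^2}{2L}\le f(x^k)-\frac{2\eta^2}{L}.$$
There are therefore at most $L\Delta/(2\eta^2)$ steps. Since $\eta\ge\sigma/n$ and $k_0\le1+L\Delta/\sigma^2$, fewer than $K$ calls are made. ∎

**Proof of Theorem 4.2.** Suppose a step is taken from a point with $\|x^k-x^\star\|\le R$ and $f(x^k)-f(x^\star)\ge\eta R$. Convexity and smoothness give
$$\langle g,x^k-x^\star\rangle\ge f(x^k)-f(x^\star)+\frac{\|\nabla f(x^k)\|^2}{2L}-\eta R\ge\frac{9\|g\|^2}{32L}\ge\frac{\eta\|g\|}{L}.$$
Here we used $\|\nabla f(x^k)\|\ge\frac34\|g\|$ and $\|g\|>4\eta$. Expanding the square shows that $\|x^{k+1}-x^\star\|\le\|x^k-x^\star\|$.

There are now two cases. If some iterate has suboptimality below $\eta R$, then so does $\hat x$, because the function values decrease. Otherwise $\|\hat x-x^\star\|\le R$, and
$$f(\hat x)-f(x^\star)\le R\|\nabla f(\hat x)\|\le5\eta R.\qquad∎$$

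**Proof of Theorem 4.3.** By Lemma D.1, $\|\nabla f(\hat x)\|\le\|g\|+\eta\le5\eta$. ∎

## Appendix E. Missing Proofs: Lower Bounds

The argument combines the fingerprinting method (Bun et al., 2014; Dwork et al., 2015b) with rare large observations (Barber and Duchi, 2014). We give it in full for our parameter range.

**Proof of Theorem 4.5.** Put $q=\lfloor D\rfloor$ and $p=\sqrt q/(100n\varepsilon)\le1$. Fix an integer $Q\ge1$ with $pQ\le1$, and let
$$\mathcal X=\{\bot\}\cup\big(\{1,\dots,Q\}\times\{\pm1\}^q\big).$$
For $\theta\in[-1,1]^{Q\times q}$, define $P_\theta$ as follows. Each group $a\in\{1,\dots,Q\}$ is chosen with probability $p$, and the remaining mass is on $\bot$. Given $a$, the signs $z_1,\dots,z_q$ are independent with means $\theta_{a,1},\dots,\theta_{a,q}$. With $\pi=P_0$, we have $P_\theta\le2^q\pi\le e^D\pi$.

Let $w(\bot)=0$. Let $w(a,z)\in\mathbb R^{Qq}$ equal $Gz/\sqrt q$ in block $a$ and zero elsewhere. Its mean is $\bar w=Gp\,\theta/\sqrt q$, whose norm is at most $r:=Gp\sqrt Q$.

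**Mean estimation.** We claim that every $(\varepsilon,\delta)$-DP estimator of $\bar w$ has, for some $\theta$, error greater than $r/10$ with probability greater than $1/10$.

Suppose not. Rescaling the estimator and projecting onto the cube gives a private $\hat\theta\in[-1,1]^{Q\times q}$ such that, for every $\theta$, $\|\hat\theta-\theta\|\le\sqrt{Qq}/10$ with probability at least $9/10$. Draw $\theta$ uniformly from the cube. Then
$$\mathbb E\langle\hat\theta,\theta\rangle\ge Qq\Big(\frac13-\frac1{10}-\frac2{10}\Big)=\frac{Qq}{30}.$$

Set $Z_i=\langle\hat\theta_a,z-\theta_a\rangle$ if $\xi_i=(a,z)$, and $Z_i=0$ if $\xi_i=\bot$. For one coordinate $(a,c)$, let $F(u)=\mathbb E[\hat\theta_{a,c}\mid\theta_{a,c}=u]$. Differentiating the product likelihood gives
$$(1-u^2)F'(u)=\mathbb E\Big[\hat\theta_{a,c}\sum_{i:\ \xi_i\text{ in group }a}(z_{i,c}-u)\ \Big|\ \theta_{a,c}=u\Big].$$
Integrating by parts over $u\in[-1,1]$ and summing over coordinates, we get
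$$\sum_i\mathbb EZ_i=2\,\mathbb E\langle\hat\theta,\theta\rangle\ge Qq/15. \tag{11}$$

Now condition on $\xi_i\ne\bot$. Define $Z_i'$ like $Z_i$, but run the estimator with $\xi_i$ replaced by a fresh draw. Then $\mathbb EZ_i'=0$ and $\mathbb E|Z_i'|\le\sqrt q$, and both variables are bounded by $2q$ in absolute value. Integrating the privacy inequality over their positive and negative tails gives
$$\mathbb E[Z_i\mid\xi_i\ne\bot]\le2\varepsilon\sqrt q+4\delta q.$$
Consequently,
$$\sum_i\mathbb EZ_i\le npQ\,(2\varepsilon\sqrt q+4\delta q)\le Qq\Big(\frac1{50}+\frac1{25}\Big)<\frac{Qq}{15}.$$
This contradicts (11) and proves the claim.

**Choice of parameters.** For the $\alpha$-th moment bound, take $Q=1$ and $G=\sigma p^{-1/\alpha}/2$. Then $\mathbb E\|w-\bar w\|^\alpha\le\sigma^\alpha$, the dimension is $q\le d$, and $r=\sigma p^{(\alpha-1)/\alpha}/2$.

For bounded noise, take $Q=\lfloor1/p\rfloor$ and $G=\sigma/2$. Then $\|w-\bar w\|\le\sigma$, the dimension is $Qq\le100n\varepsilon\sqrt D$, and $r\ge\sigma\sqrt p/(2\sqrt2)$.

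In both cases $r$ is at least an absolute constant times the corresponding $r_\star$. Decreasing $G$ preserves the noise assumptions.

**Reduction to optimization.** Pad $w$ with zeros to dimension $d$. Take $x^0=0$ and
$$f_\xi(x)=\frac{L'}2\|x\|^2-\langle w(\xi),x\rangle.$$
Then $\nabla f(\hat x)=L'\hat x-\bar w$ and $f(\hat x)-\inf f=\|L'\hat x-\bar w\|^2/(2L')$. The claim applies to the private estimator $L'\hat x$.

For the convex bound, decrease $G$ if necessary so that $r\le LR$, and take $L'=r/R$. Then $L'\le L$ and $\|x^\star\|\le R$. The suboptimality exceeds $rR/200$ with probability greater than $1/10$.

For the gradient bound, decrease $G$ if necessary so that $r\le\sqrt{2L\Delta}$, and take $L'=L$. Assumption 2.1 holds, and the gradient norm exceeds $r/10$ with probability greater than $1/10$. ∎
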